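# Global Convergence Analysis of Deep Linear Networks of Arbitrary Width: A Classification of All Balanced Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lin and Zhang determined the limit of every balanced gradient flow trajectory of a deep linear network with a one-neuron layer, and left general widths open. We remove the one-neuron hypothesis and keep their other assumptions. At every depth $N\ge3$ and from every balanced initialization, all singular vectors of the network align with those of the target. Each singular value either converges exponentially to a target singular value, or vanishes like $t^{-N/(2N-2)}$ or $t^{-N/(N-2)}$ with an explicit constant. This sorts all trajectories into finitely many types. Every type occurs, and its initializations form an analytic manifold whose codimension is explicit and independent of the depth. We also show that saddles can only be visited in increasing Gale order. Finally, the closed-form indicator of the one-neuron case does not survive: for a bottleneck of two or more neurons, no analytic function of the initialization detects failure to reach the global minimizer.

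## 1 Introduction

Deep linear networks are the simplest models in which depth changes the course of training [1]. Their critical points are well understood [2]. It is much less clear which trajectories lead to which critical point, and how fast. At depth three or more the rank can drop in the limit. The limit is then a degenerate critical point, and linearization does not describe the approach.

**Local and generic analysis.** Arora et al. [3] proved linear convergence from nearly balanced initializations with a deficiency margin. Chitour et al. [4] and Bah et al. [5] showed that gradient flow converges to a critical point. By [5], the limit almost surely minimizes the loss among matrices of its own rank, but that rank is not identified. Luo et al. [6] treated four layers, small random initialization and targets with equal singular values. Elhishi et al. [7] found the sharp worst-case Łojasiewicz exponent near zero loss, which corresponds to a loss bound $O(t^{-N/(N-1)})$.

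**Analysis of all trajectories.** With two balanced layers the flow reduces to a Riccati equation [8], whose phase portrait is classical [9, 10]. At larger depth, Eftekhari [11] studied networks with a one-neuron layer. For these, Chen, Lin and Zhang [12] read the limit of any balanced trajectory from an explicit indicator and bounded the rates. They posed the extension to general widths as an open problem. Both solved cases reduce to a linear equation, and that reduction is not available in general.

### 1.1 Our Contributions

We work under the assumptions of [12], with arbitrary widths.

- **Classification.** Every trajectory has one of finitely many types, which determines its limit (Theorem 3.2). The initializations of each type form a nonempty analytic manifold of explicit codimension. For a full-rank target, each of these manifolds is diffeomorphic to a Euclidean space (Theorem 3.3).
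- **Convergence rates.** The type gives the exact asymptotics of every vanishing singular value, and of the loss whenever the rank drops (Theorem 4.1).
- **Order of saddles.** Connecting orbits generate exactly the Gale order. A trajectory of rank $r$ visits at most $1+rd-\binom r2$ equilibria, where $d$ is the rank of the target (Theorem 3.6).
- **No analytic indicator.** For $2\le r<d$, no nonzero analytic function vanishes on all initializations that miss the best rank-$r$ approximation (Theorem 3.7).

The main tool is that, for every $k$, the total alignment of the top $k$ singular pairs with the target never decreases. This holds however small the singular values become.

### 1.2 Additional Related Work

**Sorting flows.** In rank one, our monotone quantity is that of [12, Proposition 2.2]. Partial traces are classical Lyapunov functions for the Toda flow [13], whose phase portrait is governed by the Bruhat order [14]. These facts suggested Proposition 2.2 and Theorem 3.6. The singular value and singular vector equations are due to Arora et al. [15]. The function $\mathcal E$ in Appendix B.2 is the skew error of [6], whose monotonicity we reprove in the form we need.

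**Saddle-to-saddle dynamics.** Sequences of saddles have mostly been studied for vanishing initialization [16]. Our results need no smallness. See [17, 18] for surveys.

### 1.3 Organization

Section 2 introduces the monotone quantities. Section 3 describes the trajectories and their convergent sets, and Section 4 gives the rates. The longer proofs are in Appendix B.

## 2 Preliminaries

We run gradient flow on $\frac12\|W_N\cdots W_1X-Y\|_F^2$, where $W_i\in\mathbb R^{d_i\times d_{i-1}}$, $d_0=d_x$ and $d_N=d_y$.

**Assumption 2.1.** The depth is $N\ge3$, and:

- Data: $XX^\top=I$.
- Target: $Z=YX^\top\neq0$ has distinct nonzero singular values $z_1>\dots>z_d>0$.
- Initialization: $W_iW_i^\top=W_{i+1}^\top W_{i+1}$ for all $i<N$.

Up to a constant, the loss is $L(W)=\frac12\|W-Z\|_F^2$ with $W=W_N\cdots W_1$. By [19, Theorem 1],
$$\dot W=\sum_{j=1}^N(WW^\top)^{\frac{N-j}N}(Z-W)(W^\top W)^{\frac{j-1}N}.\tag{1}$$
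The solution exists for all $t\ge0$ and has constant rank $r$ [5, 11]. We take $r\geq 1$. On the manifold $\mathcal M_r$ of rank-$r$ matrices, (1) is an analytic vector field, with flow $\Phi_t$. If $r\le\min_i d_i$, every point of $\mathcal M_r$ has a balanced factorization.

**Notation.** Put $[k]=\{1,\dots,k\}$, $\theta=1-2/N$, $n=d_x+d_y$, and $z_j=0$ for $j>d$. After rotating the input and output, $Z=\sum_jz_jE_j$ with $E_j=e_je_j^\top$. For $S\subseteq[d]$ let $Z_S=\sum_{j\in S}z_jE_j$. If $r=\min_id_i$, the global minimizer is $Z_{[\min(r,d)]}$. We write $O(t^{-\infty})$ for a quantity that is $O(t^{-p})$ for every $p$. The letters $c,C$ denote positive constants independent of $t$.

For $M\in\mathbb R^{d_y\times d_x}$ put
$$\widehat M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad\text{so that } J\widehat MJ=-\widehat M.$$
By Theorem A.1, $W(t)=\sum_{a\le r}s_au_av_a^\top$ with analytic singular values and vectors. We label them so that $s_1\ge\dots\ge s_r>0$. This requires relabeling at a discrete set of crossing times, where we take all quantities right-continuous. Derivatives are taken away from these times.

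Let $q_1,\dots,q_n$ be an orthonormal eigenbasis of $\widehat W$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. It consists of $q_a=(u_a,v_a)/\sqrt2$ for $a\le r$, a basis of the kernel, and the vectors $Jq_a$. Define
$$\zeta_{ab}=q_a^\top\widehat Zq_b,\qquad \zeta_a=\zeta_{aa},\qquad \varepsilon_a^2=\sum_{b\ne a}\zeta_{ab}^2=\|(\widehat Z-\zeta_a)q_a\|^2,$$
and, for $k\le r$,
$$T_k=\sum_{a\le k}\zeta_a=\sum_{a\le k}u_a^\top Zv_a,\qquad P_k=\sum_{a\le k}q_aq_a^\top.$$
In this basis (1) reads
$$q_b^\top\dot{\widehat W}q_a=\mu(\lambda_a,\lambda_b)(\zeta_{ab}-\lambda_a\delta_{ab}),\qquad \mu(x,y)=\sum_{j=0}^{N-1}|x|^{\frac{2j}N}|y|^{\frac{2(N-1-j)}N}.\tag{2}$$
Consequently
$$\dot s_a=Ns_a^{1+\theta}(\zeta_a-s_a),\qquad q_b^\top\dot q_a=c_{ab}\zeta_{ab},\qquad c_{ab}=\frac{\mu(\lambda_a,\lambda_b)}{\lambda_a-\lambda_b}\quad(\lambda_a\ne\lambda_b).\tag{3}$$
If two nonzero eigenvalue branches coincide identically, (2) forces $\zeta_{ab}=0$, and we drop that pair from all sums. By (2), the equilibria are exactly the matrices $Z_S$, and $L$ decreases strictly elsewhere.

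**Proposition 2.2.** Every trajectory has the following properties.

1. $\frac d{dt}s_a^{-\theta}=(N-2)(s_a-\zeta_a)$. Moreover, $s_1\le\max(s_1(0),z_1)$ and $s_r^\theta\ge c/(1+t)$.
2. Each $T_k$ is non-decreasing, and $\dot T_k=2\sum_{a\le k<b}c_{ab}\zeta_{ab}^2$.
3. $\sum_{a\le r}s_a^\theta\varepsilon_a^2\le2\sum_{k\le r}\dot T_k$.
4. If no sum of $k$ of the $n$ eigenvalues of $\widehat Z$ lies in the interval $(\alpha,\beta)$, then $\dot T_k\ge s_k^\theta(T_k-\alpha)(\beta-T_k)$.

*Proof.* 1) This follows from (3) and $|\zeta_a|\le z_1$.

2) We have $\dot T_k=2\sum_{a\le k}\sum_b(q_b^\top\dot q_a)\zeta_{ab}$. The terms with $b\le k$ cancel by antisymmetry, which gives the formula. For $\lambda_a>\lambda_b$,
$$2c_{ab}\ge\max(|\lambda_a|,|\lambda_b|)^\theta,\tag{4}$$
so $\dot T_k\ge0$. Just after a crossing, the branches that met are ordered by non-increasing derivative at the crossing. By (3), they are therefore ordered by non-increasing $\zeta_a$. So relabeling can only increase $T_k$.

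3) A pair $a<b$ with $a\le r$ occurs in $\dot T_a$, and occurs at most twice on the left. Apply (4).

4) Let $\mathcal Z$ be $\widehat Z$ acting as a derivation on $\wedge^k\mathbb R^n$. Its eigenvalues are the sums in the statement. For $q=q_1\wedge\dots\wedge q_k$,
$$\langle q,\mathcal Zq\rangle=T_k,\qquad\|(\mathcal Z-T_k)q\|^2=\sum_{a\le k<b}\zeta_{ab}^2.$$
Since $(\mathcal Z-\alpha)(\mathcal Z-\beta)\succeq0$, the last sum is at least $(T_k-\alpha)(\beta-T_k)$. This is Temple's inequality. Now apply (4). ∎

## 3 Convergent Behavior of Trajectories

### 3.1 Convergence Analysis for All Initializations

**Definition 3.1.** A *type* is a vector $\gamma_1\ge\dots\ge\gamma_r$ whose nonzero entries are of the form $\pm z_j$ with distinct indices $j$, and which has at most $\min(d_x,d_y)-d$ zero entries.

**Theorem 3.2.** For every $W(0)\in\mathcal M_r$, the limits $\gamma_a=\lim_{t\to\infty}u_a^\top Zv_a$ exist and form a type. Moreover,
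$$Zv_a-\gamma_au_a\to0,\qquad Z^\top u_a-\gamma_av_a\to0,\qquad s_a\to\max(\gamma_a,0).$$
In particular $W(t)\to Z_S$, where $S=\{j\in[d]:z_j\text{ is an entry of }\gamma\}$.

*Proof.* **Step 1.** Each $T_k$ is bounded and monotone. Hence each $\zeta_a$ has a limit $\gamma_a$. Put $\Delta_k(t)=T_k(\infty)-T_k(t)$ and $\Delta=\sum_k\Delta_k$. By Proposition 2.2,
$$\int_t^\infty\sum_{a\le r}s_a^\theta\varepsilon_a^2\le2\Delta(t).\tag{5}$$
Since $\int^\infty s_r^\theta=\infty$, we get $\liminf\sum_{a\le r}\varepsilon_a^2=0$.

**Step 2.** Consider the smooth function $R=\operatorname{tr}(P_r\widehat Z^2)=\sum_{a\le r}(\zeta_a^2+\varepsilon_a^2)$. Its derivative is
$$\dot R=2\sum_{a\le r<b}c_{ab}\,\zeta_{ab}\,q_b^\top\widehat Z^2q_a.$$
Here $\lambda_b\le0$, so $c_{ab}\le N\max(\lambda_a,|\lambda_b|)^\theta$. Also $q_b^\top\widehat Z^2q_a=q_b^\top(\widehat Z+\zeta_a)(\widehat Z-\zeta_a)q_a$, and the same holds with $a,b$ exchanged. Therefore
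$$|\zeta_{ab}\,q_b^\top\widehat Z^2q_a|\le2z_1\min(\varepsilon_a,\varepsilon_b)^2.$$
If $q_b=Jq_{a'}$, then $|\lambda_b|=s_{a'}$ and $\varepsilon_b=\varepsilon_{a'}$. Hence $|\dot R|\le C\sum_{a\le r}s_a^\theta\varepsilon_a^2$.

By (5), $R$ converges with error $O(\Delta)$. So does $\sum_{a\le r}\zeta_a^2$. Their difference has limit zero by Step 1, and thus
$$\sum_{a\le r}\varepsilon_a^2\le C\Delta\to0.\tag{6}$$
This proves the two alignment statements.

**Step 3.** Scalar comparison in (3) gives $s_a\to\max(\gamma_a,0)$. Proposition 2.2(1) then gives
$$s_a^{-\theta}/t\to(N-2)|\gamma_a|\qquad\text{if }\gamma_a\le0.\tag{7}$$
Since the $s_a$ are ordered, so are the $\gamma_a$.

**Step 4.** By (6), each $\gamma_a$ is an eigenvalue of $\widehat Z$. If $\gamma_a=\pm z_j\neq0$, then $u_av_a^\top\to\pm E_j$. If $\gamma_a=0$, then $u_a$ and $v_a$ approach $\ker Z^\top$ and $\ker Z$. Orthonormality of the $u_a$ and of the $v_a$ shows that $\gamma$ is a type. ∎

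### 3.2 The Convergent Sets

Let $\mathcal B_\gamma\subset\mathcal M_r$ be the set of initializations of type $\gamma$. Let $\Lambda(\gamma)$ be the list of $n-2r$ numbers that remain when $\pm\gamma_1,\dots,\pm\gamma_r$ are deleted from the spectrum of $\widehat Z$, counted with multiplicity. Define
$$\operatorname{ind}(\gamma)=\#\{(a,\lambda)\in[r]\times\Lambda(\gamma):\gamma_a<\lambda\}+\#\{a<b:\gamma_a+\gamma_b<0\}.$$

**Theorem 3.3.** For every type $\gamma$, the set $\mathcal B_\gamma$ is a nonempty embedded real-analytic submanifold of $\mathcal M_r$ of codimension $\operatorname{ind}(\gamma)$. If $\gamma$ has no zero entry, then $\mathcal B_\gamma$ is diffeomorphic to a Euclidean space.

The proof is in Appendix B.1. When all $\gamma_a>0$, this is the classical stable manifold theorem. In every other case the limit lies outside $\mathcal M_r$, and the motion has up to three different time scales.

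**Corollary 3.4.** Almost every point of $\mathcal M_r$ has type $(z_1,\dots,z_r)$, with one exception. If $d_x=d_y=d=r$, then almost every point with $\det(Z^\top W)<0$ has type $(z_1,\dots,z_{r-1},-z_r)$.

*Proof.* We list the types of index zero. If $n>2r$, then $\Lambda(\gamma)$ is nonempty and symmetric about $0$. So $\gamma_r\ge0$, and no unused $z_j$ exceeds $\gamma_r$. This forces $\gamma=(z_1,\dots,z_r)$. If $n=2r$, every $z_j$ is used. A negative entry must then be smaller in absolute value than all other entries, which gives the exceptional type. The sign of $\det(Z^\top W)$ is conserved and separates the two. ∎

The rank-stable set and the global minimizer convergent set of [11, 12] also extend to every rank. The conditions involve only the initial singular vectors.

**Corollary 3.5.** Let $r\le d$ and $\delta=T_r(0)-\sum_{j<r}z_j$. If $\delta>0$, then $s_r(t)\ge s_*:=\min(s_r(0),\delta)$ for all $t$. If $\delta>z_{r+1}$, then $W(t)\to Z_{[r]}$ and
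$$\sum_{j\le r}z_j-T_r(t)\le(z_r-\delta)\,e^{-(\delta-z_{r+1})s_*^\theta t}.$$

*Proof.* Ky Fan's inequality gives $T_{r-1}\le\sum_{j<r}z_j$. So $\zeta_r\ge\delta$ at all times, and (3) gives the first claim. For the second, apply Proposition 2.2(4) with $\beta=\sum_{j\le r}z_j$ and $\alpha=\beta-z_r+z_{r+1}$. ∎

### 3.3 The Order of Saddles

The Gale order on subsets of $[d]$ is defined by $S\preceq S'$ if $|S\cap[j]|\le|S'\cap[j]|$ for all $j$. A *connecting orbit* from $Z_S$ to $Z_{S'}$ is a trajectory defined on all of $\mathbb R$ with these limits at $-\infty$ and $+\infty$.

**Theorem 3.6.** A finite chain of connecting orbits leads from $Z_S$ to $Z_{S'}$ if and only if $S\preceq S'$. Moreover, there is $\eta=\eta(Z,N)>0$ such that every trajectory satisfies
$$\|W(t)-Z_S\|_F<\eta,\quad\|W(t')-Z_{S'}\|_F<\eta,\quad t\le t'\quad\Longrightarrow\quad S\preceq S'.$$
A trajectory of rank $r\le d$ comes within $\eta$ of at most $1+rd-\binom r2$ equilibria.

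The proof is in Appendix B.2. The theorem is stronger than decrease of the loss. For example, training never exchanges the modes $\{2,3\}$ for $\{1,4\}$, however large $z_1$ is.

### 3.4 No Analytic Indicator beyond One Neuron

For $r=1$, the flow misses $Z_{[1]}$ exactly when $e_1^\top u_1(0)+e_1^\top v_1(0)=0$ [12, Theorem 3.8]. For two layers, the Riccati solution gives a determinant with the same role. In general there is no such function, even if it may depend on the singular values of the layers. Let $\mathrm{St}(p,r)$ be the manifold of $p\times r$ matrices with orthonormal columns.

**Theorem 3.7.** Let $2\le r<d$, and let $F$ be real-analytic on $\mathcal X=\mathrm{St}(d_y,r)\times\mathbb R^r\times\mathrm{St}(d_x,r)$. Suppose that $F(U,\sigma,V)=0$ whenever $\sigma>0$ and the trajectory from $U\operatorname{diag}(\sigma)^NV^\top$ does not converge to $Z_{[r]}$. Then $F\equiv0$. In particular, the basin of $Z_{[r]}$ in $\mathcal M_r$ is not semialgebraic.

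The proof is in Appendix B.3.

### 3.5 Some Examples

**Example 1.** Let $r=1$. By (3), $q_1(t)$ is proportional to $e^{\tau\widehat Z}q_1(0)$, where $\tau=\int_0^ts_1^\theta\to\infty$. So $\gamma_1$ is the largest eigenvalue of $\widehat Z$ whose eigenspace is not orthogonal to $q_1(0)$. This recovers [12, Theorem 3.8]. Its case $W\to0$ splits into the types $\gamma_1=0$ and $\gamma_1=-z_j$, which have different rates.

**Example 2.** Let $d_x=d_y=d=r=2$. The types $(z_1,z_2)$ and $(z_1,-z_2)$ are open cells. The types $(z_2,-z_1)$ and $(-z_2,-z_1)$ are hypersurfaces, and their trajectories converge to $z_2E_2$ and to $0$.

## 4 Convergence Rates

Let $k_1$ be the number of positive entries of $\gamma$, let $m$ be the number of zero entries, and put $k_2=k_1+m$.

**Theorem 4.1.** On a trajectory of type $\gamma$, as $t\to\infty$:

1. If $\gamma_a=z_j>0$, then $s_au_av_a^\top=z_jE_j+O(e^{-ct})$.
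2. If $\gamma_a=0$, then $s_a=\big((2N-2)t+O(1)\big)^{-N/(2N-2)}$.
3. If $\gamma_a=-z_j<0$, then $s_a\sim\big((N-2)z_jt\big)^{-N/(N-2)}$.

The excess loss $L(W(t))-L(W(\infty))$ is $O(e^{-ct})$ if all $\gamma_a>0$. Otherwise it is asymptotic to
$$\frac m2\big((2N-2)t\big)^{-\frac N{N-1}}\quad\text{if }m>0,\qquad\qquad\big((N-2)t\big)^{-\frac N{N-2}}\sum_{\gamma_a<0}|\gamma_a|^{-\frac2{N-2}}\quad\text{if }m=0.$$
Also, $P_k(t)=P_k(\infty)+O(t^{-\infty})$ for $k\le k_1$ and for $k=k_2$. These estimates, and the limits in Theorem 3.2, are uniform for $W(0)$ in any compact subset of $\mathcal B_\gamma$.

*Proof.* **Step 1: uniformity.** By Proposition 2.2(1), $\int_{t-1}^t\zeta_a$ can be written in terms of $s_a$ alone, so it is continuous in $W(0)$. Thus $\int_{t-1}^t\Delta$ is continuous on $\mathcal B_\gamma$. It decreases to zero and dominates $\Delta(t)$. By Dini's theorem, $\Delta\to0$ uniformly on compact sets. Hence (6), the limits of the $s_a$, and (7) are uniform. All constants below are then uniform too. Item 3 is (7).

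**Step 2: alignment.** Apply Proposition 2.2(4) with $\beta=T_k(\infty)$ and $\alpha$ slightly smaller. For large $t$ we get $\dot\Delta_k\le-cs_k^\theta\Delta_k$, and $\Delta_k$ only jumps downward. For $k\le k_1$ this gives $\Delta_k=O(e^{-ct})$. For $k_1<k\le k_2$, (7) gives $ts_k^\theta\to\infty$, so $\Delta_k=O(t^{-\infty})$.

**Step 3: subspaces.** Let $k\le k_1$ or $k=k_2$. Then $\lambda_{k+1}\le(1-c)\lambda_k$ for large $t$, so $c_{ab}$ is bounded for $a\le k<b$. Therefore
$$\|\dot P_k\|_F^2=2\sum_{a\le k<b}c_{ab}^2\zeta_{ab}^2\le C\dot T_k,\qquad\text{and so}\qquad\int_t^{t+1}\|\dot P_k\|_F\le C\Delta_k(t)^{1/2}.$$
Summing over unit intervals proves the claim about $P_k$, with an exponential rate when $k\le k_1$.

**Step 4: singular values.** We have $\zeta_a-\gamma_a=\Delta_{a-1}-\Delta_a$, with $\Delta_0=0$. For $a\le k_1$, this and (3) give $s_a=\gamma_a+O(e^{-ct})$. With Step 3, this proves item 1. If $\gamma_a=0$, then $\zeta_a/s_a=O(t^{-\infty})$, because $s_a^\theta\ge c/(1+t)$. Item 2 now follows from
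$$\frac d{dt}s_a^{-(2N-2)/N}=(2N-2)(1-\zeta_a/s_a).$$
Finally, substitute items 1–3 into $L=\frac12\|Z\|_F^2+\sum_{a\le r}(\frac12s_a^2-s_a\zeta_a)$. ∎

**Remark 4.2.** Let $r>d$. By Corollary 3.4, almost every point of $\mathcal M_r$ has
$$L(W(t))\sim\tfrac{r-d}2\big((2N-2)t\big)^{-N/(N-1)}.$$
So the worst-case exponent of [7] is the typical one for overparameterized balanced networks.

## 5 Conclusion

We have classified all balanced trajectories of a deep linear network with whitened data, arbitrary widths and distinct nonzero target singular values. The types, their codimensions and the order of the saddles do not depend on the depth $N\ge3$, while the rates do. Theorem 3.7 shows that the explicit indicator of [12] has no analytic counterpart for wider bottlenecks. Our proofs use balancedness in an essential way, and we make no claim about unbalanced initialization or finite step sizes. We also do not know whether the flows at different depths are topologically equivalent.

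## Appendix A. Previous Results

**Theorem A.1** (Rellich; [20, §II.6]). A real symmetric matrix that depends analytically on a parameter in an interval has analytic eigenvalues and an analytic orthonormal eigenbasis.

**Theorem A.2** (Brown and Stallings; [21]). If every compact subset of a smooth manifold lies in an open subset diffeomorphic to $\mathbb R^k$, then the manifold is diffeomorphic to $\mathbb R^k$.

## Appendix B. Missing Proofs

### B.1 Proof of Theorem 3.3

We choose coordinates in which the three time scales are coupled triangularly, and then apply the Lyapunov–Perron method. The proof uses Theorems 3.2 and 4.1.

**Step 1: angular coordinates.** Choose orthonormal families $\bar u_a,\bar v_a$, $a\le r$, with $Z\bar v_a=\gamma_a\bar u_a$ and $Z^\top\bar u_a=\gamma_a\bar v_a$. Put $f_a=(\bar u_a,\bar v_a)/\sqrt2$. Complete the vectors $f_a,Jf_a$ to an orthonormal eigenbasis of $\widehat Z$. The added vectors have eigenvalues $\Lambda(\gamma)$.

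A *pair* is $p=(a,f)$, where $f$ is an added vector, or $f\in\{f_b,Jf_b\}$ with $b>a$. We exclude the pairs $(a,f_b)$ with $\gamma_a=\gamma_b=0$. Let $\kappa_p$ be the eigenvalue of $f$ minus $\gamma_a$. Exactly $\operatorname{ind}(\gamma)$ of the numbers $\kappa_p$ are positive. Because the nonzero $z_j$ are distinct, $\kappa_p=0$ only when $f_a,f\in\ker\widehat Z$. Divide the pairs into four classes:

- class 0: $\kappa_p=0$;
- class 1: $\gamma_a>0$;
- class 2: $\gamma_a=0$ and $\kappa_p\ne0$;
- class 3: $\gamma_a<0$.

For an $n\times n$ matrix $A$, let $A_l$ be the vector of its entries $f^\top Af_a$ over the pairs of class $l$.

The *flag* of $W$ is the family of projectors $P_k$, $k\le r$, omitting those with $k_1<k<k_2$. The $f_a$ define a base flag in the same way. The Lie algebra of $O(d_y)\times O(d_x)$ consists of the skew matrices that commute with $J$. For each pair put
$$\xi_p=\Xi+J\Xi J,\qquad\Xi=ff_a^\top-f_af^\top.$$
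The entry of $\xi_p$ at the pair $p$ is $1$, and its entries at the other pairs are $0$. The elements of the Lie algebra whose entries vanish at all pairs form the stabilizer algebra of the base flag.

Let $x_l$ range over the combinations of the $\xi_p$ of class $l$, identified with their coefficient vectors. Applying
$$g(x)=e^{x_1}e^{x_0}e^{x_2}e^{x_3}$$
to the base flag gives an analytic chart for nearby flags. We use three facts:

- $x_0,x_2,x_3$ annihilate $f_a$ for $a\le k_1$;
- $x_3$ annihilates $f_a$ for $a\le k_2$;
- $x_0$ commutes with $\widehat Z$.

In particular, $(x_0,x_1,x_2)$ is a chart for the part of the flag with $k\le k_2$.

Put $\omega=g^\top\dot g$. The linear map $\dot x\mapsto(\omega_l)_l$ is $I+O(|x|)$. By the first two facts, $\omega_1$ involves only $\dot x_1$, and $\omega_0,\omega_2$ do not involve $\dot x_3$. The inverse map has the same triangular form.

Put $H=g^\top\widehat Zg=\widehat Z+[\widehat Z,\sum_lx_l]+O(|x|^2)$. Let $H_K$ be its block on the vectors $f_a$ with $\gamma_a=0$. By the three facts, $H_1$ vanishes when $x_1=0$, and $H_0,H_2,H_K$ vanish when $x_1=x_2=0$. Write $\varrho=|x_1|+|x_2|$, and let $\kappa$ denote entrywise multiplication by $\kappa_p$. Then
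$$\begin{gathered}H_1=\kappa x_1+O(|x||x_1|),\qquad H_2=\kappa x_2+O(|x|\varrho),\qquad H_3=\kappa x_3+O(|x|^2),\\ H_0,\ H_K=O(|x|\varrho),\qquad f_a^\top Hf_a=\gamma_a+O(|x|^2).\end{gathered}\tag{8}$$

**Step 2: radial coordinates.** Write $\widehat W=g\widehat Dg^\top$, where
$$D=\bar U\operatorname{diag}(s_1,\dots,s_{k_1},K,s_{k_2+1},\dots,s_r)\bar V^\top.$$
Here $\bar U,\bar V$ have columns $\bar u_a,\bar v_a$, and $K$ is a symmetric $m\times m$ matrix. Define $y$ by
$$\begin{aligned}s_a&=\gamma_a(1+y_a)&&(a\le k_1),\\ K&=((2N-2)t)^{-N/(2N-2)}(I+y_K),\\ s_a&=((N-2)|\gamma_a|t)^{-N/(N-2)}(1+y_a)&&(a>k_2).\end{aligned}$$
For large $t$ and small $y$, the spectra of these blocks are strictly ordered, with ratios bounded away from $1$. So at each large time, $(x,y)$ is an analytic chart on $\mathcal M_r$, whose domain does not depend on $t$.

**Step 3: the equations.** We have $g^\top\dot{\widehat W}g=[\omega,\widehat D]+\dot{\widehat D}$. Comparing with (2) gives $\omega_l=C_lH_l$. When $K$ is diagonal, $C_l$ is entrywise multiplication by the coefficients $c_{ab}$ of (3). In general it is the same function of left and right multiplication by the blocks of $\widehat D$. These operators preserve the classes.

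Put $\epsilon=t^{-1/((N-2)(2N-2))}$ and $\delta=|x|+|y|+\epsilon$, and define the rates
$$\rho_1=1,\qquad\rho_2=t^{-\frac{N-2}{2N-2}},\qquad\rho_3=t^{-1}.$$
The coefficient $c_{ab}$ is homogeneous of degree $\theta$ and is rational in $|\lambda_a|^{1/N},|\lambda_b|^{1/N}$. By the separation of the blocks, $C_l/\rho_l$ is analytic in $(y,\epsilon)$ near zero for $l=1,2,3$. Its value $\bar C_l$ at zero is a positive diagonal matrix. Likewise, $C_0/\rho_2$ is analytic. Combining this with (8) and the triangular form gives
$$\begin{aligned}\dot x_1&=\bar C_1\kappa x_1+O(\delta|x_1|),\\ \dot x_2&=\rho_2\big(\bar C_2\kappa x_2+O(\delta|x_2|)\big)+O(|x_1|),\\ \dot x_0&=O(\varrho),\\ \dot x_3&=t^{-1}\big(\bar C_3\kappa x_3+O(\delta^2)\big)+O(\varrho).\end{aligned}\tag{9}$$

The scalar blocks obey (3) with $\zeta_a=f_a^\top Hf_a$. The matrix block obeys
$$\dot K+[\omega_K,K]=\sum_{j=0}^{N-1}K^{\frac{2j}N}(H_K-K)K^{\frac{2(N-1-j)}N}.$$
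The corresponding block $\omega_K$ of $\omega$ does not involve $\dot x_3$, so it is $O(\varrho)$. Substituting the definition of $y$ gives
$$\begin{aligned}\dot y_a&=-N\gamma_a^{1+\theta}y_a+O(\delta^2)&&(a\le k_1),\\ \dot y_K&=t^{-1}\big(-y_K+O(\delta^2)\big)+O(\varrho),\\ \dot y_a&=t^{-1}\big(-y_a+O(\delta^2)\big)&&(a>k_2).\end{aligned}\tag{10}$$
These are Taylor estimates for analytic functions, so they also hold for small complex $(x,y)$.

Now put $w=(t^6x_1,\,t^3x_2,\,x_0,\,x_3,\,y)$, with the maximum norm. By (9) and (10), each scalar coordinate satisfies
$$\dot w_i=\varphi_i(t)\big(\alpha_iw_i+F_i(t,w)\big),\qquad|F_i(t,w)|\le C(|w|+\epsilon)^2,\tag{11}$$
where $F_i$ is holomorphic in $w$ on a fixed polydisc. For the coordinates of $x_0$ we take $\alpha_i=0$ and $\varphi_i=t^{-2}$. For all other coordinates, $\alpha_i\ne0$ and $\varphi_i\in\{\rho_1,\rho_2,\rho_3\}$, so $\int^\infty\varphi_i=\infty$. Exactly $\operatorname{ind}(\gamma)$ of the $\alpha_i$ are positive.

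**Step 4: the local manifold.** Fix a small $\eta>0$, and let $t_0\ge1$ be so large that $\epsilon(t_0)\le\eta$. A continuous function with $|w(t)|\le2\eta$ on $[t_0,\infty)$ solves (11) if and only if
$$\begin{aligned}w_i(t)&=e^{\alpha_i\int_{t_0}^t\varphi_i}\,b_i+\int_{t_0}^te^{\alpha_i\int_\tau^t\varphi_i}\varphi_i(\tau)F_i(\tau,w(\tau))\,d\tau&&(\alpha_i\le0),\\ w_i(t)&=-\int_t^\infty e^{-\alpha_i\int_t^\tau\varphi_i}\varphi_i(\tau)F_i(\tau,w(\tau))\,d\tau&&(\alpha_i>0),\end{aligned}$$
where $b_i=w_i(t_0)$. Each kernel has mass at most $1/|\alpha_i|$, or at most $1$ if $\alpha_i=0$. On the ball of radius $2\eta$ we have $F=O(\eta^2)$, and Cauchy's estimate bounds the Lipschitz constant of $F$ by $O(\eta)$.

So for $|b|<\eta$, the right side is a contraction of the ball of radius $2\eta$ in the supremum norm. Its fixed point is holomorphic in $b$, and real for real $b$. The values at time $t_0$ form an analytic graph $\Sigma_{t_0}\subset\mathcal M_r$ over an open cube, of codimension $\operatorname{ind}(\gamma)$. It has two properties:

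- Any trajectory with $\sup_{t\ge t_0}|w(t)|<\eta$ lies in $\Sigma_{t_0}$ at time $t_0$.
- $\Sigma_{t_0}\subset\mathcal B_\gamma$. Indeed, its trajectories keep $\zeta_a=\gamma_a+O(\eta)$, and there are only finitely many types.

In particular, $\mathcal B_\gamma\ne\emptyset$.

**Step 5: the global manifold.** Let $W^0\in\mathcal B_\gamma$, and take its limiting flag as the base flag. We claim that $\Phi_{t_0}(\mathcal U\cap\mathcal B_\gamma)\subset\Sigma_{t_0}$ for some $t_0$ and some neighborhood $\mathcal U$ of $W^0$.

Otherwise there are points $W^i\to W^0$ in $\mathcal B_\gamma$ with $\Phi_i(W^i)\notin\Sigma_i$. Together with $W^0$ they form a compact set, so Theorem 4.1 applies to them uniformly. Hence their limiting flags converge to the base flag. These flags are $\widehat Z$-invariant, so they have $H_1=H_2=0$. By (8), they have $x_1=x_2=0$.

Theorem 4.1 now gives $x_1,x_2=O(t^{-\infty})$ and $y\to0$, uniformly for large $i$. It also gives $x_0,x_3\to0$ as $i,t\to\infty$. So $\sup_{t\ge i}|w(t)|\to0$ along the trajectories of the $W^i$. This contradicts Step 4 and proves the claim.

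It follows that $\mathcal U\cap\mathcal B_\gamma=\mathcal U\cap\Phi_{t_0}^{-1}(\Sigma_{t_0})$. Since $\Phi_{t_0}$ is an analytic diffeomorphism onto an open set, $\mathcal B_\gamma$ is an embedded analytic submanifold of the stated codimension.

**Step 6: cells.** Suppose $m=0$. Then all points of $\mathcal B_\gamma$ have the same limiting flag. For a compact $\mathcal K\subset\mathcal B_\gamma$, the same estimates give $\Phi_{t_0}(\mathcal K)\subset\Sigma_{t_0}$ for some $t_0$.

Multiply the vector field by a compactly supported cutoff on $\mathcal M_r$ that equals $1$ on $\bigcup_{0\le t\le t_0}\Phi_t(\mathcal K)$. The resulting time-$t_0$ map $\Psi$ restricts to a diffeomorphism of $\mathcal B_\gamma$. Thus $\Psi^{-1}(\Sigma_{t_0})$ is open in $\mathcal B_\gamma$, contains $\mathcal K$, and is diffeomorphic to a cube. Apply Theorem A.2. ∎

### B.2 Proof of Theorem 3.6

**Step 1: connecting orbits are positive semidefinite.** For symmetric matrices $A,B$, with positive and negative parts $A_\pm,B_\pm$, put
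$$\mathcal D(A,B)=\operatorname{tr}(|A||B|-AB)=2\operatorname{tr}(A_+B_-+A_-B_+)\ge0.$$
Now take $A=|\widehat W|^{2/N}$, $B=\operatorname{sgn}(\widehat W)A$ and $G=\widehat Z-\widehat W$. Let $\Pi$ be the projector onto $\ker\widehat Z$. Define
$$\mathcal E=\mathcal D(\widehat Z,B),\qquad\mathcal E_0=\operatorname{tr}(\Pi A).$$

Equation (2) and the identity $\mu(x,y)(|x|^{2/N}-|y|^{2/N})=x^2-y^2$ give $\dot A=\widehat WG+G\widehat W$. Hence $\dot{\mathcal E}_0=-2\operatorname{tr}(\Pi\widehat W^2)\le0$.

Similarly, $\dot B$ has entries $\beta_{ab}G_{ab}$ in the basis $(q_a)$. If $\lambda_a\lambda_b\ge0$, then $\beta_{ab}=|\lambda_a|+|\lambda_b|$. If $\lambda_a\lambda_b<0$, then $G_{ab}=\zeta_{ab}$. In that case, with $x=|\lambda_a|$ and $y=|\lambda_b|$, the AM–GM inequality gives
$$\beta_{ab}=\frac{\mu(x,y)(x^{2/N}+y^{2/N})}{x+y}\ge\frac{x^2+y^2+2(N-1)xy}{x+y}\ge x+y.$$
Therefore $\operatorname{tr}(\widehat Z\dot B)\ge2\operatorname{tr}(\widehat Z^2|\widehat W|)-2\operatorname{tr}(\widehat Z\widehat W|\widehat W|)$, and
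$$\dot{\mathcal E}\le-2\mathcal D(\widehat Z|\widehat Z|,\widehat W)-2\mathcal D(\widehat Z,\widehat W|\widehat W|)\le0.$$

Both $\mathcal E$ and $\mathcal E_0$ are continuous, nonnegative, and zero at every $Z_S$. So they vanish along any connecting orbit. This puts $q_1,\dots,q_r$ in the positive eigenspace of $\widehat Z$. Equivalently, $W$ is supported on its leading $d\times d$ block $M$, and $M\succeq0$.

**Step 2: the kernel moves monotonically.** Consider a connecting orbit from $Z_S$ to $Z_{S'}$, and identify $Z$ with its leading block. Choose an orthonormal basis $Q(t)$ of $\ker M(t)$ with $Q^\top\dot Q=0$. By (1), $\dot MQ=M^{1+\theta}ZQ$. Differentiating $MQ=0$ therefore gives
$$\dot Q=-M^\theta ZQ,\qquad\frac d{dt}Q^\top ZQ=-2Q^\top ZM^\theta ZQ\preceq0.\tag{12}$$
Fix $j\le d$ and $z\in(z_{j+1},z_j)$. By (12), the number of eigenvalues of $Q^\top ZQ$ above $z$ is non-increasing.

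As $t\to-\infty$, the kernel becomes orthogonal to the $e_i$ with $i\in S$. By interlacing, this number is then at most $|[j]\setminus S|$. As $t\to+\infty$, the rank does not drop, because $\zeta_a\ge z_d$. So the kernel converges to the span of the $e_i$ with $i\notin S'$, and the number becomes $|[j]\setminus S'|$. Hence $S\preceq S'$.

**Step 3: existence.** The Gale order is generated by two moves: adding an index $j$, and replacing $j+1$ by an unused $j$. The first is realized by the orbit $s(t)E_j$ from $0$ to $z_jE_j$. The second is realized by the unstable orbit of $z_{j+1}E_{j+1}$ among positive semidefinite rank-one matrices on the coordinates $j,j+1$. It converges to $z_jE_j$ by Example 1. In both cases the other learned modes are added as a constant block.

**Step 4: nearby trajectories.** Suppose no $\eta$ works. Then for some $S\not\preceq S'$ there are trajectory segments whose starting points tend to $Z_S$ and whose end points tend to $Z_{S'}$. They lie in a compact set. Equation (1) defines a continuous semiflow on all matrices, because balanced factors of a convergent sequence of matrices have a convergent subsequence.

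Consider the first exit points of the segments from a small ball around $Z_S$. A subsequence converges to a point with a backward orbit inside the closed ball. Since $L$ is a strict Lyapunov function and there are finitely many equilibria, this point lies on a connecting orbit from $Z_S$ to some $Z_{S_1}$ of smaller loss. If $S_1\ne S'$, the segments pass arbitrarily close to $Z_{S_1}$ before they end, and we repeat the argument from there. This terminates in a chain from $Z_S$ to $Z_{S'}$, contradicting Step 2.

Finally, for $\eta<z_d$, a matrix of rank $r$ within $\eta$ of $Z_S$ forces $|S|\le r$. On such sets, the integer $\sum_{j\in S}(d+1-j)$ lies between $0$ and $rd-\binom r2$, and it increases strictly along the Gale order. ∎

### B.3 Proof of Theorem 3.7

Let $\mathcal H=\mathcal B_\gamma$ for $\gamma=(z_1,\dots,z_{r-1},z_{r+1})$. It is an analytic hypersurface on which $F$ vanishes. By (9) and (10), it is the stable manifold of a hyperbolic equilibrium on $\mathcal M_r$. We show that one of its second derivatives grows faster than any power as a singular value tends to zero.

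**Step 1: an invariant subsystem.** Consider the matrices $W=Z_{[r-2]}+M$, where $M\succeq0$ has rank two and is supported on the coordinates $r-1,r,r+1$. They form an invariant manifold. Rename these coordinates $1,2,3$, and their target values $z_1>z_2>z_3>0$. The curve $M_s=\operatorname{diag}(s,0,z_3)$, $0<s\le z_1$, lies in $\mathcal H$. On it, $\dot s=Ns^{1+\theta}(z_1-s)$.

Near this curve, write the unit null vector of $M$ as $(\alpha,\sqrt{1-\alpha^2-\nu^2},\nu)$, and put $w=M_{13}$. Then $(M_{11},M_{33},\alpha,w,\nu)$ are analytic coordinates. In (12) we may replace $Z$ by $Z-z_2I$, which gives
$$\begin{aligned}\dot\alpha&=-(z_1-z_2)(M^\theta)_{11}\alpha+(z_2-z_3)(M^\theta)_{13}\nu,\\ \dot\nu&=(z_2-z_3)(M^\theta)_{33}\nu-(z_1-z_2)(M^\theta)_{13}\alpha.\end{aligned}\tag{13}$$
To first order at $M_s$, we have $(M^\theta)_{13}=\chi(s)w$ and $\dot w=\ell(s)w$, where
$$\chi(s)=\frac{s^\theta-z_3^\theta}{s-z_3}>0,\qquad\ell(s)=\frac{Ns^{1+\theta}(z_1-s)-(z_1-z_3)\mu(s,z_3)}{s-z_3}.$$
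To see this, write the perturbed eigenvector as $e_1+\vartheta e_3$. Then $w=(s-z_3)\vartheta$, and (3) gives $\dot\vartheta=\mu(s,z_3)(z_3-z_1)\vartheta/(s-z_3)$. Both $\chi$ and $\ell$ extend analytically across $s=z_3$.

**Step 2: the hypersurface as a graph.** Conjugation by diagonal sign matrices is a symmetry of the subsystem. So the linearized flow along the curve preserves the direction $\partial_\nu$. By (13), it expands this direction at the rate $(z_2-z_3)z_3^\theta$. Hence $\partial_\nu$ is transverse to the stable manifold $\mathcal H$ along the whole curve.

The sets $\{\nu=\alpha=0\}$ and $\{\nu=w=0\}$ are fixed sets of sign symmetries, so they are invariant. The equilibrium $M_{z_1}$ is asymptotically stable in each of them. Near the curve, both therefore lie in $\mathcal H$. So within the subsystem, $\mathcal H$ is locally an analytic graph
$$\nu=\alpha w\,\Psi(M_{11},M_{33},\alpha,w).$$
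Put $h(s)=\Psi(s,z_3,0,0)$. Substituting the graph into (13) and comparing the coefficients of $\alpha w$ gives, along the curve,
$$\dot h=A(s)h-(z_1-z_2)\chi(s),\qquad A(s)=(z_2-z_3)z_3^\theta+(z_1-z_2)s^\theta-\ell(s).\tag{14}$$

**Step 3: growth of $h$.** We have $A(z_1)>0$, so (14) gives $h(z_1)>0$. At any zero of $h$, (14) gives $\dot h<0$. Since $s(t)$ increases to $z_1$, it follows that $h>0$ on $(0,z_1]$.

On the other hand, $A(0^+)=-(z_1-z_2)z_3^\theta<0$. So $\dot h\le-ch$ for all sufficiently negative $t$. As $t\to-\infty$, we have $s^{-\theta}\sim(N-2)z_1|t|$. Writing $s=\sigma^N$, we obtain
$$h(\sigma^N)\ge c\exp\big(c\,\sigma^{-(N-2)}\big)\qquad\text{as }\sigma\downarrow0.\tag{15}$$

**Step 4: an analytic equation forbids this growth.** Suppose $F\not\equiv0$. Since $r<d$, the manifold $\mathcal X$ is connected. So $F$ has a nonzero germ at a point representing the end $\sigma=0$ of the curve.

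Near that point, consider the elements of the subsystem in which $M$ has eigenvalues $z_3,\sigma^N,0$. They are represented by a submanifold of $\mathcal X$ with analytic coordinates $(\sigma,\alpha,w,\nu)$. Complete these by coordinates $\eta_1,\eta_2,\dots$ that vanish on the submanifold. For small $\sigma>0$ the singular values are distinct, so $\mathcal X\to\mathcal M_r$ is a local diffeomorphism. By Step 2, near each such point of the curve, $\mathcal H$ is a graph $\nu=\psi(\sigma,\alpha,w,\eta)$ with
$$\psi(\sigma,\alpha,w,0)=h(\sigma^N)\,\alpha w+O\big((|\alpha|+|w|)^3\big).$$

Divide $F$ by the largest power of $\eta_1$ that divides it, and then set $\eta_1=0$. Repeat for the other $\eta_i$. These variables are free on the graph, so each operation preserves vanishing on it. We obtain a nonzero analytic germ
$$\sum_{i,j,k}F_{ijk}(\sigma)\,\alpha^iw^j\nu^k$$
that vanishes on $\nu=\psi(\sigma,\alpha,w,0)$.

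Choose a nonzero coefficient $F_{i_0j_0k_0}$ with $i_0+j_0+2k_0$ minimal. Put $p=i_0+k_0$ and $q=j_0+k_0$. After the substitution, the coefficient of $\alpha^pw^q$ gives
$$\sum_kF_{p-k,\,q-k,\,k}(\sigma)\,h(\sigma^N)^k=0\qquad\text{for all small }\sigma>0.$$
This is a nontrivial polynomial equation for $h$, with coefficients analytic at $\sigma=0$. Its leading nonzero coefficient vanishes there to finite order. Hence $h(\sigma^N)=O(\sigma^{-C})$, which contradicts (15). So $F\equiv0$.

Finally, the complement of the basin of $Z_{[r]}$ has measure zero in $\mathcal M_r$, by Corollary 3.4. If it were semialgebraic, it would lie in the zero set of a polynomial that does not vanish identically on $\mathcal M_r$. We have just excluded this. ∎
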